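\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}

\title{On the Entropy of Sums of Bernoulli Random Variables under Feedback: The Exact Sum Capacity of the Adder Channel at Low Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a sum of independent Bernoulli random variables with total mean $\lambda$ is at most the Poisson entropy, and it approaches this value when the individual means are small. This paper asks how much entropy can be added by the dependence that arises when the sources observe their past sums. Equivalently, it studies the feedback sum capacity of the $K$-user binary adder channel whose mean output, or load, is at most $\lambda$. For every $K\ge2$ and $\lambda\le 1/10$, this capacity is determined exactly, and it equals the capacity under full cooperation. As $K\to\infty$, the Poisson entropy is thereby replaced by the geometric entropy. The many-user capacity exceeds the Poisson entropy at every load, and it is smaller than the geometric entropy for $\lambda\ge8$. For inputs in $\{0,\ldots,r\}$, the exact formula holds for all $K\ge 2$ and $\lambda\le r/10$. For many users and $r\to\infty$, it holds up to the sharp threshold $\lambda\sim r\log r/(1-\gamma)$, where $\gamma$ is Euler's constant. The results rely on a coding scheme in which users pass instructions to each other in pairs, and the instructions cost no rate.
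\end{abstract}

\begin{IEEEkeywords}
Adder channel, dependence balance, entropy, feedback capacity, law of small numbers, Poisson approximation.
\end{IEEEkeywords}

\section{Introduction}

The number of occurrences among many rare and weakly dependent events is approximately Poisson distributed, and this law of small numbers has an information-theoretic side. The Poisson entropy is the supremum of the entropies of independent Bernoulli sums with a given mean \cite{Harremoes}, and the convergence holds in relative entropy \cite{KHJ}. Sason \cite{Sason,Sason2} used the Chen-Stein method to bound the difference between the entropy of a possibly dependent Bernoulli sum and the Poisson entropy. Further bounds for independent summands appear in \cite{BCG}, and a maximum entropy theorem for negatively related summands appears in \cite{Daly}.

These entropies have an operational meaning. In the binary adder channel \cite{CW}, each of $K$ users sends a bit and the receiver observes the sum, so the total rate is limited by the entropy of a Bernoulli sum. Users who hold independent messages, and who cannot communicate, send independent bits. If the output is fed back to them, their bits can become dependent given the past, and the capacity can increase \cite{GW}. The Chen-Stein bounds say that weak dependence leaves the entropy near its Poisson value. We ask how far from this value the users can move it with the dependence that they are able to create.

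For two users, the scheme of Cover and Leung \cite{CL} is optimal, as was proved by Willems \cite{Willems82}. Vinck, Hoeks and Post \cite{VHP} found two-user $M$-ary channels on which feedback is as good as full cooperation. For more than two users, the feedback sum capacity is known for the symmetric Gaussian channel \cite{SGK}, where linear schemes are optimal and the gain persists as the number of users grows \cite{Kramer}. These schemes need real-valued inputs. We are not aware of an earlier exact value for the adder channel with three or more users. The gain of the direct extension of the Cover-Leung scheme vanishes in the Poisson limit (see Remark~\ref{rem:CL}).

This paper shows that feedback is exactly as good as full cooperation, for any number of users, if the expected number of active users is at most $1/10$ (Theorem~\ref{thm:binary}). At such loads the law of small numbers takes a different form under feedback: the limiting entropy is geometric rather than Poisson (Theorem~\ref{thm:lsn}). At high load, feedback falls short of full cooperation. For large input alphabets we locate the transition asymptotically (Theorem~\ref{thm:rary} and Corollary~\ref{cor:threshold}). We also find the capacity beyond it, up to a vanishing error, when the alphabet is $\{0,\ldots,r\}$, $r\to\infty$, and the load is $r^{1+o(1)}$ (Theorem~\ref{thm:beyond}).

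The main tool is the inner bound in Proposition~\ref{prop:inner}. It uses block Markov coding as in \cite{CL}. Codewords are coordinated by covering, an idea that goes back to Marton \cite{Marton} and was applied to cooperating encoders in \cite{NEL}. One user masks the signal of another, as in cooperative jamming \cite{TY}. The new feature is the way these ideas are combined. No message is shared by all the transmitters before the receiver has decoded it. Each user is told only its own part of a future transmission, and the receiver later recomputes these instructions for itself. The converse results use the dependence balance argument of Hekstra and Willems \cite{HW}, in the multi-user form of Kramer and Gastpar \cite{KG}.

Section~\ref{sec:results} presents the results and Section~\ref{sec:proofs} proves them. Logarithms are natural throughout.

\section{The Entropy of Bernoulli Sums under Feedback}
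\label{sec:results}

\subsection{Background}

\begin{definition}
The $K$-user adder channel has inputs $X_1,\ldots,X_K\in\{0,\ldots,r\}$ and output $Y=\sum_i X_i$. In a feedback code of length $n$, the users hold independent, uniformly distributed messages $M_1,\ldots,M_K$. The input $X_{i,t}$ at time $t$ is a function of $M_i$ and $Y^{t-1}=(Y_1,\ldots,Y_{t-1})$, and the receiver estimates all the messages from $Y^n$. The sum rate of the code is $\frac1n\sum_iH(M_i)$, and its \emph{load} is $\frac1n\sum_t\E Y_t$. Let $C_K(r,\lambda)$ be the supremum of the sum rates that are achievable with vanishing average error probability and load at most $\lambda>0$.
\end{definition}

Since additional users may stay silent, $C_K(r,\lambda)$ is non-decreasing in $K$. Its limit is denoted by $C_\infty(r,\lambda)$. Time sharing among cyclic shifts of the users shows that the load constraint may be replaced by the constraint that each user has mean input at most $\lambda/K$. For $r=1$ and $\underline p=(p_1,\ldots,p_K)$, let $C(\underline p)$ be the feedback sum capacity under the individual constraints $\frac1n\sum_t\E X_{i,t}\le p_i$.

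The following known result settles the many-user problem without feedback.

\begin{theorem}[\cite{Harremoes}]
\label{thm:poisson}
The entropy of a sum of independent Bernoulli random variables with total mean $\lambda$ is at most $H(\Po(\lambda))$.
\end{theorem}

The Poisson entropy is increasing and concave in $\lambda$. Hence, without feedback, the binary sum capacity is at most $H(\Po(\lambda))$, where $\lambda=\sum_i p_i$, even with time sharing. It tends to this value as $\max_ip_i\to0$ with $\lambda$ fixed, by the Poisson limit theorem and the lower semicontinuity of the entropy.

At the other extreme, fully cooperating users can produce any output distribution on $\{0,\ldots,Kr\}$. For $0<\lambda\le Kr/2$, the largest entropy under the load constraint is attained by the truncated geometric random variable $Y^*$, with
\begin{equation}
\label{eq:Pstar}
P^*(y)=\frac{\rho^y}{1+\rho+\cdots+\rho^{Kr}},\qquad 0\le y\le Kr,
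\end{equation}
where $\rho\in(0,1]$ is determined by $\E Y^*=\lambda$. Its entropy is
\begin{equation}
\label{eq:Hstar}
H^*_K(r,\lambda)=\log(1+\rho+\cdots+\rho^{Kr})+\lambda\log\frac1\rho .
\end{equation}
For $K=\infty$, $Y^*$ is geometric with mean $\lambda$, and $H^*_\infty(r,\lambda)$ equals
\[
G(\lambda)\triangleq(1+\lambda)\log(1+\lambda)-\lambda\log\lambda .
\]
Fano's inequality and the maximum entropy property give
\begin{equation}
\label{eq:coop}
C_K(r,\lambda)\le H^*_K(r,\lambda)\le G(\lambda)\le1+\log(1+\lambda).
\end{equation}

\subsection{New Results on the Feedback Capacity}

\begin{theorem}
\label{thm:binary}
For every $K\ge2$ and $0<\lambda\le\frac1{10}$,
\[
C_K(1,\lambda)=H^*_K(1,\lambda).
\]
\end{theorem}

The next theorem treats non-identical constraints and the Poisson limit.

\begin{theorem}
\label{thm:lsn}
Let $\lambda=\sum_ip_i$ and $k_0=\lfloor\lambda/\max_ip_i\rfloor$, and assume that $k_0\ge2$.
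\begin{enumerate}
\item[(a)] $C_{k_0}(1,\lambda)\le C(\underline p)\le C_\infty(1,\lambda)$. In particular, $C(\underline p)\to C_\infty(1,\lambda)$ as $\max_ip_i\to0$ with $\lambda$ fixed.
\item[(b)] If $\lambda\le\frac1{10}$, then $C_\infty(1,\lambda)=G(\lambda)$ and
\begin{equation}
\label{eq:error}
0\le G(\lambda)-C(\underline p)\le-\log\bigl(1-\lambda^{k_0+1}\bigr).
\end{equation}
\item[(c)] $C_\infty(1,\lambda)>H(\Po(\lambda))$ for every $\lambda>0$.
\item[(d)] $C_\infty(1,\lambda)<G(\lambda)$ for every $\lambda\ge8$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:CL}
In the direct $K$-user extension of the Cover-Leung scheme, every user decodes all the others, and the inputs are independent given a variable that is known to all the users. By Theorem~\ref{thm:poisson}, any $K-1$ users then have total rate at most $H(\Po(\lambda))$. The sum rate is at most $\frac K{K-1}H(\Po(\lambda))$. By part (c), that scheme is suboptimal at every load once $K$ is large enough.
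\end{remark}

\begin{remark}
The constants $\frac1{10}$ and $8$ are not optimized. Theorem~\ref{thm:binary} does not extend to $\lambda=1$, since $C_2(1,1)$ is about $1.582$ bits \cite{Willems84}, which is less than $\log_23$. We do not determine $C_\infty(1,\lambda)$ for $\lambda>\frac1{10}$.
\end{remark}

The achievability results all rest on the following inner bound.

\begin{proposition}
\label{prop:inner}
Let $K\ge2$, and let $U,X_1,\ldots,X_K$ be finite-valued random variables with $X_i\in\{0,\ldots,r\}$ and $Y=\sum_iX_i$. Assume that $F\triangleq X_3+\cdots+X_K$ is a function of $U$. Assume also that, for some function $V$ of $U$, the joint distribution has the form
\[
P(u)\,P(x_1|u)\,P(x_2|v)\,P(x_3,\ldots,x_K|u).
\]
Define
\begin{equation}
\label{eq:kappa}
\kappa\triangleq H(V)+\sum_{k=3}^KH(X_k)-H(X_3,\ldots,X_K|U),\qquad
\alpha\triangleq H(X_1|Y,U).
\end{equation}
If $\kappa<\alpha$, then $C_K(r,\E Y)\ge H(Y)$. Under the same condition, if $S$ is a sum of $K'$ independent Bernoulli random variables and is independent of $Y$, then $C_{K+K'}(r,\E Y+\E S)\ge H(Y+S)$.
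\end{proposition}

Here $\kappa$ is the total rate of the instructions that the other users need from user~1. The quantity $\alpha$ is the rate of the information about $X_1$ that user~2 learns from the feedback, but that the receiver cannot obtain from $(Y,U)$. When $\kappa<\alpha$, the instructions fit into this part of $X_1$, so they displace no message.

\subsection{An Application to Non-Identical Users}

\begin{example}
Take linearly increasing means $p_i=2ai$, as in \cite[Example~1]{Sason}. Then $\lambda=aK(K+1)$ and $k_0=\lfloor(K+1)/2\rfloor$. For $K=20$ and $a=1/4200$, we have $\lambda=0.1$ and $k_0=10$. Without feedback, the sum capacity is at most $H(\Po(0.1))\approx0.33368$ nats. With feedback, \eqref{eq:error} shows that it lies within $1.1\cdot10^{-11}$ of $G(0.1)\approx0.33510$ nats. The gain is small at this load. For larger alphabets it is unbounded (see Example~\ref{ex:gain}).
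\end{example}

\subsection{Generalization: Bounded Integer-Valued Summands}

Let $d(\cdot\|\cdot)$ denote the binary relative entropy. For a random variable $W$ with values in $[0,K]$ and finite mean $m$, define
\[
J_K(W)\triangleq K\,\E\,d\Bigl(\frac WK\Big\|\frac mK\Bigr)\quad(K<\infty),\qquad
J_\infty(W)\triangleq\E\Bigl[W\log\frac Wm\Bigr].
\]
As is shown in Lemma~\ref{lem:balance}, $J_K(Y/r)$ is a lower bound on the total information that the sum reveals about the individual inputs. From now on, write
\[
\mu\triangleq\lambda/r,\qquad H^*\triangleq H^*_K(r,\lambda),\qquad J^*\triangleq J_K(Y^*/r).
\]
Up to a logarithmic margin, the sign of $H^*-J^*$ decides whether feedback is as good as full cooperation.

\begin{theorem}
\label{thm:rary}
There is an absolute constant $c_0$ such that the following statements hold for all $2\le K\le\infty$, $r\ge1$ and $0<\lambda\le Kr/2$.
\begin{enumerate}
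\item[(a)] If $\lambda\le r/10$, then $C_K(r,\lambda)=H^*$.
\item[(b)] If $H^*-J^*\ge6\log(1+\mu)+c_0$, then $C_K(r,\lambda)=H^*$.
\item[(c)] If $H^*-J^*<0$, then $C_K(r,\lambda)<H^*$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:binary} is the case $r=1$ of part (a). The proof gives a large value of $c_0$, so part (b) is meant for large alphabets, where it yields a sharp threshold.

\begin{corollary}
\label{cor:threshold}
Let $\gamma=0.5772\ldots$ be Euler's constant. For every $\varepsilon>0$ and all sufficiently large $r$,
\[
C_\infty(r,\lambda)=G(\lambda)\ \text{ if }\ \lambda\le(1-\varepsilon)\frac{r\log r}{1-\gamma},\qquad
C_\infty(r,\lambda)<G(\lambda)\ \text{ if }\ \lambda\ge(1+\varepsilon)\frac{r\log r}{1-\gamma}.
\]
\end{corollary}

\begin{example}
\label{ex:gain}
Independent inputs satisfy $\mathrm{Var}(Y)\le r\,\E Y$. The sum capacity without feedback is therefore at most $\frac12\log\bigl(2\pi e(r\lambda+\frac1{12})\bigr)$. At $\lambda=r\log r$ and for large $r$, the many-user feedback capacity is exactly $G(\lambda)\ge\log\lambda$. The gain is at least $\frac12\log\log r-O(1)$.
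\end{example}

Beyond the threshold, the capacity is described by a maximum entropy problem with one more constraint. Let $h$ denote differential entropy, and define
\[
\psi_K(\mu,t)\triangleq\sup\bigl\{h(W):\ W\text{ has a density on }[0,K],\ \E W\le\mu,\ J_K(W)\le t\bigr\}.
\]

\begin{theorem}
\label{thm:beyond}
Let $2\le K<\infty$, $r\ge2$ and $\lambda\le Kr/2$. If $\eta\triangleq\frac1\mu+\frac{\log(2+\mu)}{\log r}$ is at most $\frac1{26}$, then
\[
\bigl|C_K(r,\lambda)-\log r-\psi_K(\mu,\log r)\bigr|\le27\eta .
\]
\end{theorem}

\begin{remark}
If $\mu$ stays bounded and $r$ is large, then part (a) or (b) of Theorem~\ref{thm:rary} applies, because Lemma~\ref{lem:Pstar} below gives $J^*\le2\mu+2$ and $H^*\ge\log(1+\lambda)$. Theorems~\ref{thm:rary} and~\ref{thm:beyond} thus determine the capacity up to $o(1)$, uniformly in $K$, whenever $r\to\infty$ and $\lambda\le\min\{r^{1+o(1)},Kr/2\}$.
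\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:inner}}

We use typicality in the sense of \cite{EGK}, under which a typical sequence contains no symbol of probability zero. We also use two standard lemmas \cite[Lemmas~3.1 and~3.3]{EGK}. Let $A^T$ be typical with probability tending to one as $T\to\infty$, and draw $e^{TR}$ words i.i.d.\ from $P_B$, independently of $A^T$. With small enough typicality parameters, and with probability tending to one, some word is jointly typical with $A^T$ if $R>I(A;B)$ (covering), and none is if $R<I(A;B)$ (packing). The same holds conditionally on a third sequence, with the conditional mutual information.

\emph{Rates.} Let $\kappa_2=H(V)$, and $\kappa_k=I(X_k;U,X_3,\ldots,X_{k-1})$ for $k\ge3$. By the chain rule, $\sum_{k=2}^K\kappa_k=\kappa$. Fix $\delta\in(0,1)$ such that $R_c\triangleq\sum_{k=2}^K(\kappa_k+\delta)<\alpha$, and set
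\[
R_0=(1-\delta)I(U;Y),\qquad R_1=(1-\delta)I(X_1;Y|U),\qquad R_2=(1-\delta)H(X_2|V).
\]
Since $H(Y|X_1,U)=H(X_2|V)$, we have
\begin{equation}
\label{eq:rates}
R_0+R_1+R_2=(1-\delta)H(Y),\qquad R_1+R_c<H(X_1|U).
\end{equation}
A message of rate zero takes a single value and needs no decoding.

\emph{Schedule.} The transmission consists of a preamble and $L$ frames. Each frame has one slot of length $T$ for every permutation $\pi$ of $\{1,\ldots,K\}$. In slot $\pi$, user $\pi(k)$ plays role $k$. In each slot, user $\pi(1)$ has two fresh messages $m_0,m_1$ of rates $R_0,R_1$, and user $\pi(2)$ has a fresh message $m_2$ of rate $R_2$.

\emph{Codebooks.} Independently for each slot of each frame, draw the following words.
\begin{itemize}
\item Words $U^T(m_0)$, i.i.d.\ from $P_U$.
\item Words $V^T(j_2)$, i.i.d.\ from $P_V$, and for $k\ge3$, words $X_k^T(j_k)$, i.i.d.\ from $P_{X_k}$. The index $j_k$, called an \emph{instruction}, has rate $\kappa_k+\delta$.
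\item For each sequence $u^T$, words $X_1^T(u^T;m_1,c)$ from $\prod_tP(x_{1,t}|u_t)$. Here $c$ ranges over the $(K-1)$-tuples of instructions, so it has rate $R_c$.
\item For each sequence $v^T$, words $X_2^T(v^T;m_2)$ from $\prod_tP(x_{2,t}|v_t)$.
\end{itemize}

\emph{Instructions.} Given $m_0$, let $j_2$ be the first index for which $V^T(j_2)$ is jointly typical with $U^T(m_0)$. For $k=3,\ldots,K$ in turn, let $j_k$ be the first index for which $X_k^T(j_k)$ is jointly typical with $U^T(m_0),X_3^T(j_3),\ldots,X_{k-1}^T(j_{k-1})$. The typicality parameters are small and increase with $k$. An index is set to $1$ if its search fails. By the covering lemma, all the searches succeed with probability tending to one. In that case, symbol by symbol,
\begin{equation}
\label{eq:exact}
V^T(j_2)=V\bigl(U^T(m_0)\bigr),\qquad\sum_{k\ge3}X_k^T(j_k)=F\bigl(U^T(m_0)\bigr).
\end{equation}
The instructions of a slot depend only on its message $m_0$ and its codebooks. The user in role~1 can therefore compute them in advance.

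\emph{Encoding.} Let $\tau_k$ be the transposition of $2$ and $k$, with $\tau_2$ the identity. In slot $\pi$ of frame $\ell<L$, set
\[
c=\bigl(\text{the instruction $j_k$ of slot $\pi\circ\tau_k$ in frame $\ell+1$}\bigr)_{k=2}^K .
\]
In slot $\pi\circ\tau_k$, role~1 is played by $\pi(1)$ and role $k$ is played by $\pi(2)$. Thus $c$ is known to $\pi(1)$, and all its entries are intended for $\pi(2)$. Every instruction of frame $\ell+1$ appears in exactly one such tuple. In frame $L$, $c$ is a fixed tuple. The instructions for frame~1 are sent in the preamble, uncoded and by one user at a time, and are read from the feedback. The preamble has length $O(T)$, independently of $L$.

In each slot, role~1 sends $X_1^T(U^T(m_0);m_1,c)$, role~2 sends $X_2^T(V^T(j_2);m_2)$, and role $k\ge3$ sends $X_k^T(j_k)$.

\emph{Decoding.} The following steps are carried out for each slot of frame $\ell$.
\begin{enumerate}
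\item At the end of the frame, the receiver and all the users find the unique $m_0$ for which $U^T(m_0)$ is jointly typical with the output. This gives them $F^T$ and $V^T$.
\item User $\pi(2)$ computes $X_1^T=Y^T-F^T-X_2^T$ and finds the unique pair $(m_1,c)$ with this codeword. In this way every user obtains its instructions for frame $\ell+1$.
\item After step~1 for frame $\ell+1$, the receiver knows all the messages $m_0$ of that frame, and it recomputes $c$. (For $\ell=L$, it already knows $c$.) It finds the unique $m_1$ for which $X_1^T(U^T;m_1,c)$ is jointly typical with $(U^T,Y^T)$.
\item The receiver computes $X_2^T=Y^T-F^T-X_1^T$ and finds the unique $m_2$ with this codeword.
\end{enumerate}

\emph{Error probability.} Consider an ideal transmission in which, in every slot, role~2 uses the sequence $V(U^T(m_0))$ and roles $3,\ldots,K$ contribute exactly $F(U^T(m_0))$. By \eqref{eq:exact} and induction on the frames, the actual transmission equals the ideal one unless a search fails or a decoding step fails in the ideal transmission. It suffices to analyze the latter.

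The tuple $c$ depends only on the messages and codebooks of the next frame, so it is independent of those of the current slot. Condition on $c,m_0,m_1,m_2$. The sequence $(U^T,X_1^T,X_2^T,Y^T)$ is then i.i.d.\ with the prescribed distribution. The other words $U^T(m_0')$ are independent of it. The other words in the two codebooks indexed by $U^T$ and $V^T$ are conditionally independent of it given $U^T$.

By the packing lemma and the choice of $R_0$ and $R_1$, steps~1 and~3 succeed with probability tending to one. In step~2, another word coincides with a typical transmitted word with probability $e^{-T(H(X_1|U)-o(1))}$, which suffices by \eqref{eq:rates}. Step~4 is treated in the same way, using the choice of $R_2$. The number of slots is fixed, so the total error probability tends to zero as $T\to\infty$.

With probability tending to one, the average output over the frames is also at most $\E Y+\delta$. Hence there are fixed codebooks with vanishing error probability and with load at most $\E Y+\delta+o(1)$ over the frames. The preamble is negligible as $L\to\infty$. Appending a fraction $O(\delta)$ of silent channel uses brings the load down to $\E Y$. Letting $\delta\to0$ proves the first claim.

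For the second claim, let $K'$ more users send independent random Bernoulli codewords in each slot. They see a memoryless multiple-access channel whose additive noise is the i.i.d.\ ideal output $Y^T$. Their messages can be decoded successively, at a total rate arbitrarily close to $H(Y+S)-H(Y)$. The receiver and all the users decode these messages and subtract the codewords before step~1. The rest of the scheme is unchanged. \hfill$\blacksquare$

\subsection{Three Lemmas}

Let $\phi(x,m)=x\log(x/m)-x+m$, so that $0\le\phi(x,m)\le(x-m)^2/m$. With $m=\E W$,
\begin{equation}
\label{eq:phi}
J_\infty(W)=\E\phi(W,m)=\min_{m'}\E\phi(W,m'),\qquad
J_K(W)=J_\infty(W)+\E\phi(K-W,K-m).
\end{equation}
Since $d$ is jointly convex, $J_K$ is a convex function of the random variable $W$ on a fixed probability space. In particular, $J_K(aW)\le aJ_K(W)$ for $0\le a\le1$.

\begin{lemma}
\label{lem:Pstar}
For $2\le K<\infty$, $\lambda\le Kr/2$ and $0\le y\le Kr$,
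\[
(1-\rho)\rho^y\le P^*(y)\le\frac1{1+\lambda},\qquad\pr(Y^*\ge y)\le\rho^y,\qquad\rho^r\ge e^{-1/\mu},\qquad J^*\le2\mu+2 .
\]
For fixed $r$ and $\lambda$, both $H^*$ and $J^*$ converge as $K\to\infty$ to their values at $K=\infty$.
\end{lemma}

\begin{IEEEproof}
The first inequality follows from \eqref{eq:Pstar}. Given $Y^*\ge a$, the variable $Y^*-a$ is a truncated geometric variable with the same ratio and a lower truncation point. Hence
\[
\pr(Y^*\ge a+b)\le\pr(Y^*\ge a)\,\pr(Y^*\ge b).
\]
It follows that $\pr(Y^*\ge y)\le(1-P^*(0))^y\le\rho^y$. Summing over $y\ge1$ gives $P^*(0)\le1/(1+\lambda)$, and so $\rho\ge\lambda/(1+\lambda)\ge e^{-1/\lambda}$.

Summing the displayed inequality over $a,b\ge1$ gives $\E[Y^*(Y^*-1)]\le2\lambda^2$. Thus $\mathrm{Var}(Y^*/r)\le\mu^2+\mu$. By \eqref{eq:phi} and $K-\mu\ge\mu$, we get $J^*\le2\,\mathrm{Var}(Y^*/r)/\mu\le2\mu+2$.

Finally, $\rho$ decreases with $K$ and is less than $1$ for large $K$. Dominated convergence shows that $\rho\to\lambda/(1+\lambda)$, and that $H^*$ and $J_\infty(Y^*/r)$ converge to their geometric values. The last term in \eqref{eq:phi} is at most $(\mu^2+\mu)/(K-\mu)$, which tends to zero.
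\end{IEEEproof}

The second lemma bounds the rate of the instructions when a random subset of the users is made active.

\begin{lemma}
\label{lem:cost}
Let $2\le K<\infty$, let $W\in[0,K]$ have mean $m\in(0,K)$, and let $N\in\{0,\ldots,K-2\}$ satisfy $0\le W-N\le2$. Given $N$, let a uniformly chosen $N$-subset of $X_3,\ldots,X_K$ equal $r$, and let the others equal $0$. Then
\[
\sum_{k=3}^KH(X_k)-H(X_3,\ldots,X_K|N)\le J_K(W)+5\log(1+m)+4 .
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $\nu\triangleq K-2\ge1$. Let $b_p$ be the $\mathrm{Binomial}(\nu,p)$ mass function. The left side equals $\min_p\E[-\log b_p(N)]$, the minimum being attained at $p=\E N/\nu$. We take $p=m/K$ and write
\[
-\log b_p(N)=-\log b_{N/\nu}(N)+N\log\frac Nm+(\nu-N)\log\frac{\nu-N}{K-m}+\nu\log\frac K\nu .
\]
The distribution $b_{N/\nu}$ has mean and mode $N$. By Markov's inequality, at least half its mass lies in $\{0,\ldots,2N\}$. The first term is therefore at most $\log(4N+2)\le\log4+\log(1+W)$. The last term is at most $2$.

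Put $x=W-N$ and $x'=2-x=(K-W)-(\nu-N)$. Since $W\ge x$ and $K-W\ge x'$,
\begin{align*}
N\log\frac Nm&\le N\log\frac Wm\le W\log\frac Wm+x\log\Bigl(1+\frac mx\Bigr),\\
(\nu-N)\log\frac{\nu-N}{K-m}&\le(\nu-N)\log\frac{K-W}{K-m}\le(K-W)\log\frac{K-W}{K-m}+x'\log\Bigl(1+\frac W{x'}\Bigr).
\end{align*}
Terms with a zero coefficient are interpreted as zero. The function $x\log(1+a/x)$ increases in $x$, so the two error terms are at most $2\log(1+m)$ and $2\log(1+W)$. The two main terms have total expectation $J_K(W)$. Jensen's inequality and $2+\log4<4$ complete the proof.
\end{IEEEproof}

The third lemma evaluates the dependence balance inequality of \cite{HW,KG} for the adder channel.

\begin{lemma}
\label{lem:balance}
Consider a $K$-user feedback code of length $n$. Let $t$ be an independent uniform time, and set $Q=(t,Y^{t-1})$ and $Y=Y_t$. Let $Y_{(q)}$ have the conditional distribution of $Y$ given $Q=q$. Then
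\[
\sum_q\pr(Q=q)\,J_K(Y_{(q)}/r)\le H(Y|Q)=\frac1nH(Y^n).
\]
\end{lemma}

\begin{IEEEproof}
The messages are independent, and $X_{i,t}$ is a function of $(M_i,Y^{t-1})$. Hence
\[
H(Y^n)\ge\sum_iI(M_i;Y^n)\ge\sum_{t=1}^n\sum_iI(X_{i,t};Y_t|Y^{t-1}).
\]
Now condition on $Q=q$. Pass $X_i$ through the channel that outputs $1$ with probability $X_i/r$, and $0$ otherwise. Data processing, the convexity of $d$, and the identity $\sum_i\E[X_i|Y]=Y$ give
\[
\sum_iI(X_i;Y)\ge\sum_i\E\,d\Bigl(\frac{\E[X_i|Y]}r\Big\|\frac{\E X_i}r\Bigr)\ge J_K(Y/r).
\]
Averaging over $q$ proves the lemma.
\end{IEEEproof}

In this notation $\E Y$ is the load. By Fano's inequality, the sum rate is at most $H(Y|Q)+o(1)$ when the error probability vanishes.

\subsection{Proofs of Theorems~\ref{thm:binary} and~\ref{thm:rary}}

By \eqref{eq:coop}, parts (a) and (b) of Theorem~\ref{thm:rary} require only achievability. By Lemma~\ref{lem:Pstar}, it suffices to prove them for finite $K$, provided that $c_0$ is then increased by $1$. In both parts we construct variables as in Proposition~\ref{prop:inner}, with $Y\sim P^*$ and $\kappa<\alpha$.

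\emph{Part (a).} Let $a_x=4^{-x}\binom{2x}x$. These are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{x=0}^ya_xa_{y-x}=1$ for every $y\ge0$. On the event $U=0$, let $X_3=\cdots=X_K=0$ and
\[
\pr(U=0,X_1=x,X_2=x')=P^*(0)\,a_xa_{x'}\rho^{x+x'},\qquad0\le x,x'\le r.
\]
Then $\pr(U=0,Y=y)$ equals $P^*(y)$ for $y\le r$, and it is at most $P^*(y)$ for $y>r$. For $r<y\le Kr$, assign the remaining mass of $P^*(y)$ to the event $U=y$. On this event set
\[
X_k=r\,1\{y>(k-1)r\}\quad(2\le k\le K),\qquad X_1=y-\sum_{k\ge2}X_k\in\{1,\ldots,r\}.
\]
With $V=1\{U\ne0\}$, the structural assumptions of Proposition~\ref{prop:inner} hold and $Y\sim P^*$.

Put $s=\rho^r$. Given $U=0$ and $Y=y\in\{1,\ldots,r\}$, the probabilities of $X_1$ are $a_xa_{y-x}\le\frac12$. Lemma~\ref{lem:Pstar} gives
\begin{equation}
\label{eq:supply}
\alpha\ge\pr(1\le Y\le r)\log2\ge\rho(1-s)\log2 .
\end{equation}
The binary entropy of $x$ is at most $f(x)\triangleq x\log(e/x)$, and $f$ increases on $[0,1]$. For $k\ge3$ we have $\pr(X_k=r)=\pr(Y>(k-1)r)\le\rho s^{k-1}$. Thus
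\begin{equation}
\label{eq:demand}
\kappa\le f\bigl(\pr(V=1)\bigr)+\sum_{j\ge2}f(\rho s^j).
\end{equation}

Suppose first that $r=1$. For fixed $\rho$, the mean of $Y^*$ increases with $K$, so
\[
\frac1{10}\ge\lambda\ge\frac{\rho+2\rho^2}{1+\rho+\rho^2}\ge\rho .
\]
Also $\pr(V=1)=\pr(Y\ge2)-\frac14P^*(2)\le\rho^2-\frac14(1-\rho)\rho^2\le0.8\rho^2$. By \eqref{eq:demand},
\[
\frac\kappa\rho\le0.8\rho\log\frac e{0.8\rho^2}+\sum_{k\ge3}\rho^{k-1}\Bigl(1+k\log\frac1\rho\Bigr).
\]
Every term increases on $(0,\frac1{10}]$. At $\rho=\frac1{10}$, the first term is less than $0.467$ and the sum is less than $0.091$. Hence $\kappa<0.56\rho$, whereas \eqref{eq:supply} gives $\alpha\ge0.9\rho\log2>0.62\rho$.

Suppose next that $r\ge2$. Since $\rho<1$ and $\rho^{Kr+1}\le s^2$,
\[
\frac1{10}\ge\frac\lambda r\ge\pr(Y\ge r)=\frac{s-\rho^{Kr+1}}{1-\rho^{Kr+1}}\ge\frac s{1+s},
\]
so $s\le\frac19$. Now $\pr(V=1)\le\rho s$ and $\log\frac1\rho\le\frac12\log\frac1s$. By \eqref{eq:demand} and termwise monotonicity,
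\[
\frac\kappa\rho\le\sum_{j\ge1}s^j\Bigl(1+\bigl(j+\tfrac12\bigr)\log\frac1s\Bigr)\le\frac18+\frac{13}{64}\log9<0.58 .
\]
On the other hand, $\alpha\ge\frac89\rho\log2>0.61\rho$. In both cases $\kappa<\alpha$. This proves part (a), and with it Theorem~\ref{thm:binary}.

\emph{Part (b).} By part (a), we may assume that $\mu\ge\frac1{10}$, so $\rho^r\ge e^{-10}$. For $0\le j\le K-2$ and $0\le x,x'\le r-1$, set
\[
\pr(U=j,X_1=x,X_2=x')=\frac1rP^*(rj+x+x').
\]
On the event $U=j$, a uniformly chosen $j$-subset of $X_3,\ldots,X_K$ equals $r$, and the others equal $0$. Given this event, $X_1$ and $X_2$ are independent, and each has a mass function proportional to $\rho^x$ on $\{0,\ldots,r-1\}$.

Fix $y$. For each $x'$, the number $y-x'$ has at most one representation as $rj+x$, and it has exactly one if $0\le y-x'<(K-1)r$. The mass assigned so far to $Y=y$ is therefore at most $P^*(y)$, with equality for $r-1\le y<(K-1)r$. We assign the remaining mass to two more values of $U$.
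\begin{itemize}
\item The mass at $y\le r-2$ goes to $U=\mathrm{low}$. Here $X_1=y$ and all the other inputs are $0$.
\item The mass at $y\ge(K-1)r$ goes to $U=\mathrm{high}$. Here $X_1=y-(K-1)r$ and all the other inputs are $r$.
\end{itemize}
Let $V$ indicate whether $U$ is low, high or an integer. Again the structural assumptions of Proposition~\ref{prop:inner} hold and $Y\sim P^*$.

Lemma~\ref{lem:cost}, with $W=Y/r$ and $N=F/r$, gives
\[
\kappa\le\bar\kappa\triangleq J^*+5\log(1+\mu)+4+\log3 .
\]
Since $J^*\le2\mu+2$ and $\mu\ge\frac1{10}$, we have $\bar\kappa\le80\mu$.

Let $\theta$ be the probability that $U$ is an integer. The low and high cases involve at most $2r$ values of $y$, so $1-\theta\le2rP^*(0)\le2/\mu$. Also $\theta\ge\pr(U=0)\ge e^{-20}rP^*(0)$, and hence $1/\theta\le1+2e^{20}$. Consequently,
\[
\frac{\bar\kappa}\theta=\bar\kappa+\frac{\bar\kappa(1-\theta)}\theta\le\bar\kappa+160(1+2e^{20}).
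\]
Given $U=j$, the probabilities of $X_1$ and of $X_2$ are at most $e^{10}/r$, and $X_1+X_2$ takes fewer than $2r$ values. Since $H(X_1|X_1+X_2)=H(X_1)+H(X_2)-H(X_1+X_2)$ for independent variables,
\[
\alpha\ge\theta\bigl(2(\log r-10)-\log(2r)\bigr)\ge\theta(\log r-21).
\]
Thus $\kappa<\alpha$ whenever $\log r\ge J^*+5\log(1+\mu)+c_1$, for a suitable absolute constant $c_1$. By \eqref{eq:coop}, $H^*\le1+\log r+\log(1+\mu)$. The assumption of part (b), with $c_0=c_1+1$, therefore implies this condition.

\emph{Part (c).} Suppose that $C_K(r,\lambda)=H^*$. In the notation of Lemma~\ref{lem:balance}, there is a sequence of codes with $\E Y\le\lambda$ and $H(Y|Q)\to H^*$. If $K=\infty$, each of these codes has some finite number $K'$ of users, and we use $J_{K'}\ge J_\infty$. Since $-\log P^*(y)$ is affine and non-decreasing in $y$,
\[
\sum_q\pr(Q=q)\,D(P_{Y|Q=q}\|P^*)=\E[-\log P^*(Y)]-H(Y|Q)\le H^*-H(Y|Q)\to0 .
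\]
By Pinsker's inequality, the total variation distance between $P_{Y|Q}$ and $P^*$ tends to zero in probability.

The map $P_Y\mapsto J_K(Y/r)$ is non-negative and lower semicontinuous at $P^*$. For finite $K$ it is continuous. For $K=\infty$, take distributions that converge to $P^*$, and pass to a subsequence along which the means of $Y/r$ converge to some $m'\in(0,\infty]$. By Fatou's lemma and \eqref{eq:phi}, the lower limit of $J_\infty$ is at least $\E\phi(Y^*/r,m')\ge J^*$, where $\phi(\cdot,\infty)=\infty$.

Passing to the limit in Lemma~\ref{lem:balance} now gives $J^*\le H^*$, which proves part (c). \hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{cor:threshold} and Theorem~\ref{thm:lsn}}

A geometric variable $Y^*$ with mean $\lambda$ is Poisson with a random mean $\Theta$, where $\Theta$ is exponential with mean $\lambda$. Two applications of Jensen's inequality give
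\[
\Theta\log\Theta\le\E[Y^*\log Y^*|\Theta]=\Theta\,\E[\log(1+Y^*)|\Theta]\le\Theta\log(1+\Theta)\le\Theta\log\Theta+1 .
\]
Since $\E[\Theta\log(\Theta/\lambda)]=(1-\gamma)\lambda$, it follows that for $K=\infty$,
\begin{equation}
\label{eq:Jinf}
(1-\gamma)\mu\le J^*\le(1-\gamma)\mu+1 .
\end{equation}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:threshold}]
The case $\mu\le\frac1{10}$ is Theorem~\ref{thm:rary}(a). If $\frac1{10}\le\mu\le(1-\varepsilon)\log r/(1-\gamma)$, then $H^*\ge\log\lambda\ge\log r-\log10$. By \eqref{eq:Jinf}, $H^*-J^*\ge\varepsilon\log r-4$, while $\log(1+\mu)=O(\log\log r)$. Hence part (b) applies for large $r$.

If $\mu\ge(1+\varepsilon)\log r/(1-\gamma)$, then \eqref{eq:coop} and \eqref{eq:Jinf} give
\[
J^*-H^*\ge\frac\varepsilon{1+\varepsilon}(1-\gamma)\mu-1-\log(1+\mu).
\]
This is positive for large $r$, so part (c) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lsn}]
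(a) The upper bound follows from the definitions. The vector $(k_0p_i/\lambda)_i$ lies in $[0,1]^K$ and has integer sum $k_0$. It is therefore a convex combination of indicator vectors of $k_0$-subsets. Share the time among these subsets in the same proportions. On each subset, use a $k_0$-user code in which every user has mean input at most $\lambda/k_0$. User $i$ then has mean input at most $p_i$.

(b) The first assertion is a case of Theorem~\ref{thm:rary}(a). Let $\rho$ be the parameter in \eqref{eq:Pstar} for $k_0$ users. The proof of that theorem showed that $\rho\le\lambda$. Gibbs' inequality gives $G(\lambda)\le-\log(1-\rho)+\lambda\log(1/\rho)$. By \eqref{eq:Hstar},
\[
G(\lambda)-H^*_{k_0}(1,\lambda)\le-\log(1-\rho^{k_0+1}).
\]
Now \eqref{eq:error} follows from (a) and Theorem~\ref{thm:binary}.

(c) Let $\lambda_0=\min\{\lambda,\frac1{10}\}$. Apply the second claim of Proposition~\ref{prop:inner} to the construction in the proof of Theorem~\ref{thm:rary}(a) at load $\lambda_0$, with a binomial $S$ of mean $\lambda-\lambda_0$. Let $K,K'\to\infty$. By the lower semicontinuity of the entropy, $C_\infty(1,\lambda)\ge H(Z')$, where $Z'$ is the sum of a geometric variable with mean $\lambda_0$ and an independent $\Po(\lambda-\lambda_0)$ variable.

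We compare $Z'$ with $Z\sim\Po(\lambda)$ by a convexity argument of Yu \cite{Yu}. A convolution of log-concave mass functions is log-concave, so $g=-\log P_{Z'}$ is convex. The function $x\mapsto\E g(\Po(x))$ is then convex, since its second derivative is the mean of the second difference of $g$. The variable $Z'$ is Poisson with a random mean whose expectation is $\lambda$. By Jensen's inequality,
\[
H(Z')=\E g(Z')\ge\E g(Z)=H(Z)+D(P_Z\|P_{Z'})>H(Z).
\]
The last inequality is strict because $Z$ and $Z'$ have different variances.

(d) For $\lambda\ge8$ we have $(1-\gamma)\lambda>1+\log(1+\lambda)$. Indeed, at $\lambda=8$ the left side exceeds $3.38$ and the right side is less than $3.20$, and their difference increases from there. By \eqref{eq:coop} and \eqref{eq:Jinf}, Theorem~\ref{thm:rary}(c) applies.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:beyond}}

Put $\delta=13\eta\le\frac12$ and $\psi=\psi_K(\mu,\log r)$. Then
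\begin{equation}
\label{eq:delta}
\delta\mu\ge2,\qquad\delta\log r\ge5\log(1+\mu)+5,\qquad-\log(1-\delta)\le26\eta .
\end{equation}

\emph{Lower bound.} Let $W$ satisfy the constraints in the definition of $\psi$. Set $W'=(1-\delta)W$ and $U=N=\lfloor W'\rfloor$. Then $N\le K-2$, because $\delta K\ge\delta\mu\ge2$. Choose $X_3,\ldots,X_K$ as in Lemma~\ref{lem:cost}, and let $V$ be constant. Let $X_1,X_2$ be uniform on $\{0,\ldots,r-1\}$, independent of each other and of the rest.

The load is at most $r((1-\delta)\mu+1)\le\lambda$. By Lemma~\ref{lem:cost} applied to $W'$, and by \eqref{eq:delta},
\[
\kappa\le(1-\delta)\log r+5\log(1+\mu)+4<\log r-\log2\le\alpha .
\]
Proposition~\ref{prop:inner} gives
\[
C_K(r,\lambda)\ge H(Y)\ge H(Y|X_2)=\log r+H(N)\ge\log r+h(W')\ge\log r+h(W)-26\eta .
\]
Taking the supremum over $W$ proves the lower bound.

\emph{Upper bound.} Take a code with load at most $\lambda$, and use the notation of Lemma~\ref{lem:balance}. Let $\xi$ be an independent uniform variable on $[0,1]$, let $\beta=1/(Kr+1)$, and set
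\[
W_q=\frac{Y_{(q)}+\xi}{r+1/K}=(1-\beta)\frac{Y_{(q)}}r+\beta K\xi\ \in[0,K].
\]
By the convexity of $J_K$, the bound $J_K(K\xi)\le K\log2$, and $\beta K\le1$,
\[
h(W_q)\ge H(Y_{(q)})-\log r-\frac1r,\qquad\E W_q\le\frac{\E Y_{(q)}}r+1,\qquad J_K(W_q)\le J_K(Y_{(q)}/r)+1 .
\]
Let $g_q$ be the quantile function of $W_q$. It is strictly increasing and piecewise linear, possibly with jumps. For any such function $g$, we have $h(g(\xi))=\int_0^1\log g'$. Define $\bar W=\sum_q\pr(Q=q)\,g_q(\xi)$. The concavity of the logarithm gives
\[
h(\bar W)\ge H(Y|Q)-\log r-\frac1r .
\]
Moreover, $\E\bar W\le\mu+1$. The convexity of $J_K$, Lemma~\ref{lem:balance} and $H(Y|Q)\le G(\lambda)$ give
\[
J_K(\bar W)\le H(Y|Q)+1\le\log r+\log(1+\mu)+2 .
\]
By \eqref{eq:delta}, $(1-\delta)\bar W$ satisfies the constraints in the definition of $\psi$. Since $1/r\le\eta$,
\[
H(Y|Q)\le\log r+\psi+\frac1r-\log(1-\delta)\le\log r+\psi+27\eta .
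\]
Fano's inequality completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, ``Non-uniform bounds in the Poisson approximation with applications to informational distances. II,'' arXiv:1906.09156, 2019.

\bibitem{CW} S.-C. Chang and E. J. Weldon, ``Coding for $T$-user multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{CL} T. M. Cover and C. S. K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{Daly} F. Daly, ``The binomial distribution maximises entropy among sums of negatively related indicators with fixed mean and support,'' arXiv:2610.26543, 2026.

\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.

\bibitem{GW} N. T. Gaarder and J. K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

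\bibitem{Harremoes} P. Harremo\"es, ``Binomial and Poisson distributions as maximum entropy distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.

\bibitem{HW} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{KHJ} I. Kontoyiannis, P. Harremo\"es and O. Johnson, ``Entropy and the law of small numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Kramer} G. Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.

\bibitem{KG} G. Kramer and M. Gastpar, ``Dependence balance and the Gaussian multiaccess channel with feedback,'' \emph{Proc. IEEE Information Theory Workshop}, 2006.

\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

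\bibitem{NEL} P. Noorzad, M. Effros and M. Langberg, ``The unbounded benefit of encoder cooperation for the $k$-user MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{Sason} I. Sason, ``On the entropy of sums of Bernoulli random variables via the Chen-Stein method,'' \emph{Proc. IEEE Information Theory Workshop}, 2012, arXiv:1207.0436.

\bibitem{Sason2} I. Sason, ``Entropy bounds for discrete random variables via maximal coupling,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{SGK} E. Sula, M. Gastpar and G. Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' arXiv:1811.09525, 2018.

\bibitem{TY} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{VHP} A. J. Vinck, W. L. M. Hoeks and K. A. Post, ``On the capacity of the two-user $M$-ary multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

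\bibitem{Willems82} F. M. J. Willems, ``The feedback capacity region of a class of discrete memoryless multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.

\bibitem{Willems84} F. M. J. Willems, ``On multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{Yu} Y. Yu, ``On the entropy of compound distributions on nonnegative integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\end{thebibliography}

\end{document}
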